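\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ALG}{\textsf{AR$qp$EDA2}}
\newcommand{\DT}{\Delta T}
\newcommand{\bDT}{\overline{\Delta T}}
\newcommand{\bphi}{\overline{\phi}}
\newcommand{\bm}{\overline{m}}
\newcommand{\bff}{\overline{f}}
\newcommand{\bL}{\overline{L}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hvp}{\widehat{\varphi}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\kacc}{\kappa_{\rm acc}}

\title{A short proof of the evaluation complexity of adaptive regularization
with inexact function and derivative values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gould and Toint (2021) bounded the number of inexact evaluations that their
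adaptive regularization algorithm \ALG\ needs to reach an approximate
minimizer of any prescribed order. A short, self-contained proof of this bound
is given. Its main step compares the inexact model directly with the
derivatives at the next iterate, and shows that one short successful step
already yields an approximate minimizer. The gradient of the objective
function need not be bounded.
\end{abstract}

\noindent
\textbf{Keywords:} evaluation complexity, adaptive regularization, dynamic
accuracy, high-order minimizers.

\section{Introduction: background, approach, notation}

We are concerned with the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is smooth and possibly nonconvex, and where $f$ and its first $p$
derivatives can only be computed approximately. The algorithm chooses the
accuracy of each evaluation in advance. This setting, known as \emph{explicit
dynamic accuracy}, arises for instance when values come from a truncated
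iterative process or from low-precision arithmetic.

The complexity of regularization methods with exact values was established in
\cite{NP06,CGT11} for quadratic models, in \cite{BGMST17} for models of any
degree, and in \cite{CGT20a,CGT20b} for minimizers of any order. Dynamic
accuracy was brought into this theory in \cite{BGMT19}, and trust-region and
probabilistic variants are analyzed in \cite{CGT20c} and \cite{BGMT22}. Gould
and Toint \cite{GT21} then proposed the \ALG\ algorithm, which controls the
relative error on the predicted decrease, and showed that it matches the
complexity orders of the exact method. The proof of their Theorem~4.14 uses
fifteen lemmas and a further one adapted from \cite{CGT22}. They refer to
\cite[Chapter~13]{CGT22} for an algorithm that is easier to analyze, but that
algorithm controls accuracy differently. We know of no other proof for \ALG.

The purpose of this note is to derive their theorem from five short lemmas.
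Four observations make this possible.
\begin{itemize}
\item Each accuracy check is a single inequality. Its ``relative'' and
``absolute'' outcomes never have to be distinguished.
\item One remainder estimate for the model shows both that the optimality radii
stay large enough and that an acceptable step exists.
\item The regularization term absorbs the error made on a long step. No upper
bound on the steps is needed, and hence none on the gradient.
\item The check made on a short step also covers the errors in all later
evaluations at the new iterate. We may therefore compare these directly with
the inexact model. The exact model, the two-sided bounds between exact and
inexact optimality measures, and the case analysis on the ratio of step length
to radius all disappear.
\end{itemize}
The outline of the argument is the classical one. The bound on the
regularization parameter, the count of unsuccessful iterations and the link
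between step length and optimality follow \cite{CGT11,BGMST17}. The exponents,
and the use of a global minimizer of the model to show that a step exists, come
from \cite{CGT20b}. The treatment of inexact function values and the
logarithmic count of accuracy improvements come from \cite{BGMT19,GT21}.
Unbounded gradients are already allowed, for a different algorithm, in
\cite{BGMT22}.

We use the Euclidean norm and the norm it induces on symmetric tensors. For a
$j$ times continuously differentiable function $h$, the \emph{Taylor decrement}
and the \emph{optimality measure} of order $j$ are
\[
\DT_{h,j}(x,d) = -\sum_{i=1}^j \frac{1}{i!}\nabla^i h(x)[d]^i
\qquad\mbox{and}\qquad
\phi_{h,j}^{\delta}(x) = \max_{\|d\|\le\delta}\DT_{h,j}(x,d).
\]
We write $\bDT_{f,j}$ and $\bphi_{f,j}^{\delta}$ when the derivatives of $f$
are replaced by approximations $\overline{\nabla^i f}$. Given $q\le p$ and
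tolerances $\epsilon\in(0,1]^q$, let $\emin=\min_j\epsilon_j$ and
\[
u_j(\delta) = \epsilon_j\,\frac{\delta^j}{j!}.
\]
As in \cite{CGT20b}, $x$ is an \emph{$\epsilon$-approximate minimizer of order
$q$} if there are radii $\delta_j\in(0,1]$ such that
\begin{equation}\label{opt}
\phi_{f,j}^{\delta_j}(x)\le u_j(\delta_j) \qquad (j=1,\ldots,q).
\end{equation}
If this holds, it also holds with $\delta_j=1$ for $j\le 2$, because neither
\[
\frac{\phi_{f,1}^{\delta}(x)}{\delta}=\|\nabla f(x)\|
\quad\mbox{nor}\quad
\frac{\phi_{f,2}^{\delta}(x)}{\delta^2}
=\max_{\|v\|\le1}\Big(\frac{|\nabla f(x)[v]|}{\delta}
  -\tfrac12\nabla^2f(x)[v]^2\Big)
\]
increases with $\delta$.

\section{Controlling errors in the Taylor decrements}

For a vector $\zeta$ of error bounds, define
\[
E_r(\zeta,\delta)=\sum_{i=1}^r \zeta_i\,\frac{\delta^i}{i!}.
\]
The triangle inequality gives the following \emph{perturbation bound}. If the
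$i$-th order tensors of two Taylor decrements of degree $r$ differ by at most
$\zeta_i$ for each $i$, then the decrements differ by at most
$E_r(\zeta,\delta)$ on the ball $\|d\|\le\delta$, and so do their maxima over
this ball.

Accuracy is monitored in \cite{GT21} by a procedure called \textsf{CHECK},
which descends from \cite{BGMT19,CGT20c}. It uses a fixed $\omega\in(0,1)$ and
receives $\delta$, a computed decrement $D$, the bounds $\zeta$ and a threshold
$\xi>0$. It returns \texttt{relative} if $D>0$ and
$E_r(\zeta,\delta)\le\omega D$. Failing this, it returns \texttt{absolute} if
$E_r(\zeta,\delta)\le\omega\xi\delta^r/r!$, and \texttt{insufficient}
otherwise. The algorithm only asks whether the answer is \texttt{insufficient}.
Thus a call is passed exactly when
\begin{equation}\label{check}
E_r(\zeta,\delta)\le\omega\max\Big[D,\ \xi\,\frac{\delta^r}{r!}\Big].
\end{equation}

We quote two facts of calculus. The first is Taylor's theorem (see
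\cite[Lemma~2.1]{CGT20a}): if $\nabla^r h$ is $\Lambda$-Lipschitz on a convex
set containing $x$ and $x+s$, then
\begin{equation}\label{taylor}
\Big\|\nabla^i h(x+s)-\sum_{t=i}^r\frac{\nabla^t h(x)[s]^{t-i}}{(t-i)!}\Big\|
\le \Lambda\,\frac{\|s\|^{r+1-i}}{(r+1-i)!}
\qquad (0\le i\le r).
\end{equation}
In particular, if $\nabla^p h$ is $\Lambda$-Lipschitz on $\R^n$, then
\begin{equation}\label{growth}
\|\nabla^i h(s)\|\le e^{\|s\|}\max_{i\le t\le p}\|\nabla^t h(0)\|
 +\Lambda\,\frac{\|s\|^{p+1-i}}{(p+1-i)!}
\qquad (1\le i\le p).
\end{equation}
The second is that the derivatives of $\|s\|^{p+1}/(p+1)!$ of orders up to $p$
vanish at the origin, and that the $p$-th is $1$-Lipschitz
\cite[Theorems~3.1 and~7.1]{RN20}.

\section{The \ALG\ algorithm}

Up to an irrelevant constant, the model at iteration $k$ is
\[
\bm_k(s)=-\bDT_{f,p}(x_k,s)+\frac{\sigma_k}{(p+1)!}\|s\|^{p+1},
\]
and we set $\Delta\bm_k(s)=\bm_k(0)-\bm_k(s)$. By the second fact above,
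$\nabla^p\bm_k$ is $\sigma_k$-Lipschitz and
$\nabla^i\bm_k(0)=\overline{\nabla^i f}(x_k)$ for $1\le i\le p$. The vector
$\varphi_k=(\varphi_{1,k},\ldots,\varphi_{p,k})$ holds the current derivative
accuracies, and we abbreviate
\[
\hvp_{i,k}=\max_{i\le t\le p}\varphi_{t,k}
\qquad\mbox{and}\qquad
\hth=\frac{\theta(1-\omega)}{(1+\omega)^2}.
\]
We now restate the algorithm of \cite{GT21}, writing each call to
\textsf{CHECK} in the form \eqref{check}.

\bigskip
\hrule\nopagebreak\medskip
\noindent\textbf{Algorithm 3.1: \ALG}
\begin{description}
\item[Step 0: Initialization.]
The data are $x_0$, orders $1\le q\le p$, tolerances $\epsilon\in(0,1]^q$,
radii $\delta_{0,j}\in[\epsilon_j,1]$, accuracies
$\varphi_{i,0}\in[0,\varphi_{\max}]$, and parameters
\[
\varsigma,\theta\in(0,1],\quad 0<\sigma_{\min}\le\sigma_0,\quad
0<\gamma_\varphi<1,\quad 0<\gamma_1<1<\gamma_2<\gamma_3,
\]
\[
0<\eta_1\le\eta_2<1,\quad
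0<\omega<\min\big[\tfrac12\eta_1,\tfrac14(1-\eta_2)\big].
\]
Set $k=0$.

\item[Step 1: Termination test.]
Store $\delta_k^{(0)}=\delta_k$. Unless they are already available, compute
derivatives with
$\|\overline{\nabla^i f}(x_k)-\nabla^i f(x_k)\|\le\varphi_{i,k}$ for
$i=1,\ldots,p$. For $j=1,\ldots,q$:
\begin{description}
\item[1.1.] Find $d_{k,j}$ with $\|d_{k,j}\|\le\delta_{k,j}$ and
$\bDT_{f,j}(x_k,d_{k,j})\ge\varsigma\,\bphi_{f,j}^{\delta_{k,j}}(x_k)$.
Go to Step~5 unless
\begin{equation}\label{C1}
E_j(\varphi_k,\delta_{k,j})\le
\omega\max\big[\bDT_{f,j}(x_k,d_{k,j}),\ \tfrac12u_j(\delta_{k,j})\big].
\end{equation}
\item[1.2.] If
$\bDT_{f,j}(x_k,d_{k,j})\le\frac{\varsigma}{1+\omega}u_j(\delta_{k,j})$,
move on to the next $j$.
\item[1.3.] Else, if
$\Delta\bm_k(d_{k,j})\ge\frac{\varsigma}{2(1+\omega)}u_j(\delta_{k,j})$,
set $j_k=j$ and go to Step~2.
\item[1.4.] Else, halve $\delta_{k,j}$ and return to 1.1.
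\end{description}
If the loop on $j$ is completed, terminate at $x_k$.

\item[Step 2: Step computation.]\mbox{}
\begin{description}
\item[2.1.] Find $s_k$ with $\Delta\bm_k(s_k)\ge\Delta\bm_k(d_{k,j_k})$. If
$\|s_k\|<1$, there must also be, for $j=1,\ldots,q$, a radius
$\delta_{s_k,j}\in(0,1]$ and a vector $d^m_{k,j}$ with
$\|d^m_{k,j}\|\le\delta_{s_k,j}$ and
\begin{equation}\label{mterm}
\varsigma\,\phi_{\bm_k,j}^{\delta_{s_k,j}}(s_k)
\le\DT_{\bm_k,j}(s_k,d^m_{k,j})\le\varsigma\hth\,u_j(\delta_{s_k,j}).
\end{equation}
\item[2.2.] Let $D_k=\bDT_{f,p}(x_k,s_k)$. Go to Step~5 unless
\begin{equation}\label{C2}
E_p(\varphi_k,\|s_k\|)\le\omega\max\Big[D_k,\
\frac{\varsigma\,u_{j_k}(\delta_{k,j_k})}{2(1+\omega)}
\min\Big(1,\frac{\|s_k\|}{\delta_{k,j_k}}\Big)^{p}\,\Big]
\end{equation}
and, when $\|s_k\|<1$, for $j=1,\ldots,q$,
\begin{equation}\label{C3}
E_j(3\hvp_k,\delta_{s_k,j})\le\omega\max\big[\DT_{\bm_k,j}(s_k,d^m_{k,j}),\
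\tfrac12\varsigma\hth\,u_j(\delta_{s_k,j})\big].
\end{equation}
\end{description}

\item[Step 3: Acceptance test.]
Obtain values $\bff(x_k)$ and $\bff(x_k+s_k)$, each with error at most
$\omega D_k$, and let $\rho_k=(\bff(x_k)-\bff(x_k+s_k))/D_k$. Set
$x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Set
$\delta_{k+1}=\delta_{s_k}$ if $\rho_k\ge\eta_1$ and $\|s_k\|<1$, and
$\delta_{k+1}=\delta_k$ otherwise.

\item[Step 4: Regularization update.]
Set $\varphi_{k+1}=\varphi_k$ and choose
\[
\sigma_{k+1}\in
\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k] & \mbox{if }\rho_k\ge\eta_2,\\
[\sigma_k,\gamma_2\sigma_k] & \mbox{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_2\sigma_k,\gamma_3\sigma_k] & \mbox{if }\rho_k<\eta_1.
\end{cases}
\]
Start iteration $k+1$ at Step~1.

\item[Step 5: Accuracy improvement.]
Set $\varphi_{k+1}=\gamma_\varphi\varphi_k$, $x_{k+1}=x_k$,
$\sigma_{k+1}=\sigma_k$ and $\delta_{k+1}=\delta_k^{(0)}$. Start iteration
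$k+1$ at Step~1.
\end{description}
\hrule
\bigskip

\noindent
Three details of this transcription call for comment.
\begin{itemize}
\item Step~0 in \cite{GT21} only asks for $\theta>0$, but the analysis there
needs $1-\theta>0$. We allow $\theta\le1$. The example ending Section~4 shows
that some upper bound is necessary.
\item The denominator of $\hth$ in \eqref{mterm} is printed in \cite{GT21} as
``$(1+\omega)2$''. We use the less demanding reading $(1+\omega)^2$. All our
proofs also apply if it is read as $2(1+\omega)$.
\item The $i$-th error bound in \eqref{C3} is printed as $3\hvp_{j,k}$. We read
this as a misprint for $3\hvp_{i,k}$, which is the bound that
\cite[Lemma~4.5]{GT21} provides and that \textsf{CHECK} is specified to
receive. The two agree when, for example, the $\varphi_{i,0}$ are all equal.
\end{itemize}

An iteration that does not terminate is \emph{accuracy-improving} if it
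executes Step~5. Otherwise it is \emph{successful} if $\rho_k\ge\eta_1$, and
\emph{unsuccessful} if not. The function is evaluated at most twice in each
successful or unsuccessful iteration. The derivatives are evaluated once at the
start, and once after each successful or accuracy-improving iteration.

Steps 1.3 and 2.1 ensure that, whenever Step~2.2 is reached,
\begin{equation}\label{Dk}
D_k=\Delta\bm_k(s_k)+\frac{\sigma_k}{(p+1)!}\|s_k\|^{p+1}
\ge\frac{\varsigma\,u_{j_k}(\delta_{k,j_k})}{2(1+\omega)}
+\frac{\sigma_k}{(p+1)!}\|s_k\|^{p+1}.
\end{equation}
Hence $D_k>0$, and the right-hand side of \eqref{C2} is simply $\omega D_k$.
We also verify at once that the termination test is correct.

\begin{lemma}\label{l-stop}
If the algorithm terminates at $x_k$, then $x_k$ satisfies \eqref{opt} with
radii $\delta_k$.
\end{lemma}

\begin{proof}
Fix $j$ and let $\delta=\delta_{k,j}$. By Steps 1.1 and 1.2,
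$\bphi_{f,j}^{\delta}(x_k)\le u_j(\delta)/(1+\omega)$, and both terms of the
maximum in \eqref{C1} are at most $u_j(\delta)/(1+\omega)$. The perturbation
bound then gives
$\phi_{f,j}^{\delta}(x_k)\le\bphi_{f,j}^{\delta}(x_k)+E_j(\varphi_k,\delta)
\le u_j(\delta)$.
\end{proof}

\section{Evaluation complexity of the \ALG\ algorithm}

The following assumptions are in force throughout this section.
\begin{description}
\item[AS.1:] $f$ is $p$ times continuously differentiable, and
$\nabla^1f,\ldots,\nabla^pf$ are $L$-Lipschitz on $\R^n$ for some $L\ge1$.
\item[AS.2:] $f(x)\ge\flow$ for all $x\in\R^n$.
\item[AS.3:] Whenever $\|s_k\|<1$, the radii chosen in Step~2.1 satisfy
\[
\delta_{s_k,j}=1\quad(j\le2),\qquad
\delta_{s_k,j}\ge\min\big[\kappa_\delta(\sigma_k)\epsilon_j,\,
\delta_{k,j}^{(0)}\big]\quad(j\ge3),
\]
where
\[
\kappa_\delta(\sigma)=\frac{\varsigma\theta(1-\omega)}{8(1+\omega)(3\bL+\sigma)}
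\qquad\mbox{and}\qquad \bL=L+\varphi_{\max}.
\]
\end{description}
In \cite{GT21}, $f$ itself is also assumed Lipschitz, and the constant $L_f$
used there is an admissible $L$. AS.3 is the hypothesis on the radii made in
\cite[Theorem~4.14]{GT21}. The radii are chosen before the outcome of the
iteration is known, so it concerns every execution of Step~2.1, as in
\cite[Lemma~4.7]{GT21}. We show below that it can always be met.

\subsection{The regularization parameter and the radii}

Bounding $\sigma_k$ first lets us work with fixed constants afterwards.

\begin{lemma}\label{l-sigma}
For all $k$, we have
$\sigma_{\min}\le\sigma_k\le\sigma_{\max}:=\max[\sigma_0,\,4\gamma_3L/(1-\eta_2)]$.
If iteration $k$ is successful, then
\begin{equation}\label{decrease}
f(x_k)-f(x_{k+1})\ge\frac{(\eta_1-2\omega)\sigma_{\min}}{(p+1)!}\|s_k\|^{p+1}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that iteration $k$ reaches Step~3. The errors in the two function
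values are at most $\omega D_k$. So is $|\DT_{f,p}(x_k,s_k)-D_k|$, by
\eqref{C2} and the perturbation bound. Using \eqref{taylor} and then
\eqref{Dk},
\[
|\rho_k-1|\,D_k\le3\omega D_k+\frac{L}{(p+1)!}\|s_k\|^{p+1}
\le\Big(3\omega+\frac{L}{\sigma_k}\Big)D_k.
\]
Thus $\rho_k\ge\eta_2$, and $\sigma_k$ is not increased, whenever
$\sigma_k\ge4L/(1-\eta_2)$. The bounds on $\sigma_k$ now follow from Steps~4
and~5. If $\rho_k\ge\eta_1$, then $f(x_k)-f(x_{k+1})\ge(\eta_1-2\omega)D_k$,
and \eqref{Dk} gives \eqref{decrease}.
\end{proof}

From now on, let $\kappa=\kappa_\delta(\sigma_{\max})\in(0,1)$.

\begin{lemma}\label{l-radii}
The loop in Step~1 is finite, and Step~2.1 can always be carried out in
accordance with AS.3. Every radius of order $j$ used by the algorithm lies in
$[\kappa\epsilon_j,1]$.
\end{lemma}

\begin{proof}
By AS.1, $\|\nabla^t\bm_k(0)\|\le\bL$ for $2\le t\le p$. On the ball
$\|s\|\le2$, \eqref{growth} therefore gives
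\[
\|\nabla^i\bm_k(s)\|\le e^2\bL+2\sigma_k\le M:=4(3\bL+\sigma_k)
\qquad(2\le i\le p).
\]
Since also $\sigma_k\le M$, each of $\nabla^1\bm_k,\ldots,\nabla^p\bm_k$ is
$M$-Lipschitz on this ball. Let $\|s\|\le1$ and
$\|d\|\le\delta\le2\kappa_\delta(\sigma_k)\epsilon_j$, so that $\delta<1$. Then
\eqref{taylor} yields
\begin{equation}\label{rem}
\big|\bm_k(s)-\bm_k(s+d)-\DT_{\bm_k,j}(s,d)\big|
\le\frac{M\delta^{j+1}}{(j+1)!}
\le\frac{\varsigma\theta(1-\omega)}{2(1+\omega)}\,u_j(\delta).
\end{equation}

First take $s=0$, where $\DT_{\bm_k,j}(0,d)=\bDT_{f,j}(x_k,d)$. If
$\delta_{k,j}\le2\kappa_\delta(\sigma_k)\epsilon_j$ and the test in Step~1.2
fails, then \eqref{rem} shows that the test in Step~1.3 succeeds. Hence the
loop is finite, and halving never takes a radius below $\kappa\epsilon_j$.
This lower bound holds initially and is preserved by AS.3, while all other
updates copy earlier radii. It therefore always holds.

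Next let $s$ be a global minimizer of the coercive function $\bm_k$. Clearly
$\Delta\bm_k(s)\ge\Delta\bm_k(d_{k,j_k})$, and nothing more is needed if
$\|s\|\ge1$. Suppose that $\|s\|<1$. For $j\le2$, the first- and second-order
necessary conditions give $\phi_{\bm_k,j}^1(s)=0$. For $j\ge3$ and
$\delta=\kappa_\delta(\sigma_k)\epsilon_j$, \eqref{rem} and
$\bm_k(s)\le\bm_k(s+d)$ give
$\phi_{\bm_k,j}^\delta(s)\le\varsigma\hth\,u_j(\delta)$. Thus \eqref{mterm}
holds with these radii when $d^m_{k,j}$ maximizes the decrement.
\end{proof}

\subsection{The accuracy-improving iterations}

The lower bound on the radii limits the accuracy that can ever be requested.

\begin{lemma}\label{l-acc}
The total number of accuracy-improving iterations is at most
\[
1+\frac{(q+1)|\log\emin|+\log(1+\varphi_{\max}/\kacc)}{|\log\gamma_\varphi|},
\quad\mbox{where}\quad
\kacc=\frac{\omega}{12}
\min\Big[\frac{\varsigma\hth\kappa^q}{q!},\frac{\sigma_{\min}}{(p+1)!}\Big].
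\]
\end{lemma}

\begin{proof}
Let $\psi=\max_i\varphi_{i,k}$ and
$w=\frac12\varsigma\hth\kappa^q\emin^{q+1}/q!$. By Lemma~\ref{l-radii}, every
radius $\delta$ of order $j$ satisfies $\frac12\varsigma\hth\,u_j(\delta)\ge w$.
As $\sum_{i\ge1}1/i!<2$, the left-hand sides of \eqref{C1} and \eqref{C3} are
at most $6\psi$, while their right-hand sides are at least $\omega w$. For
\eqref{C2}, we use \eqref{Dk} and $\hth\le1/(1+\omega)$ to get
\[
E_p(\varphi_k,\|s_k\|)\le2\psi\big(1+\|s_k\|^{p+1}\big)
\qquad\mbox{and}\qquad
\omega D_k\ge\omega w+\frac{\omega\sigma_{\min}}{(p+1)!}\|s_k\|^{p+1}.
\]
All three checks are therefore passed if $\psi\le\kacc\emin^{q+1}$. After $N$
executions of Step~5 we have $\psi\le\gamma_\varphi^N\varphi_{\max}$, so a
further one requires $\gamma_\varphi^N\varphi_{\max}>\kacc\emin^{q+1}$. Taking
logarithms gives the result.
\end{proof}

\subsection{Short steps and the complexity bound}

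Define
\begin{equation}\label{tau}
a_j=\begin{cases}1/(p-j+1)&\mbox{if }j\le2,\\ j/p&\mbox{if }j\ge3,\end{cases}
\qquad c=\frac{\omega\kappa}{q!},
\qquad \tau=\frac12\min_{1\le j\le q}(c\,\epsilon_j)^{a_j},
\end{equation}
and call a step \emph{short} if $\|s_k\|\le\tau$. The next lemma is the main
step of the proof.

\begin{lemma}\label{l-short}
Suppose that iteration $k$ is successful and that $s_k$ is short. Then
$x_{k+1}$ satisfies \eqref{opt} with radii $\delta_{s_k}$. If moreover
$\theta\le\varsigma$, no later iteration reaches Step~2.
\end{lemma}

\begin{proof}
Consider \emph{any} approximations of the derivatives at $x_{k+1}$ whose errors
are at most $\varphi_{i,k}$. The exact derivatives qualify. So do all those
computed later at $x_{k+1}$, since the $\varphi_{i,k}$ never increase with $k$.

The function $h(s)=f(x_k+s)-\bm_k(s)$ satisfies
$\|\nabla^th(0)\|\le\varphi_{t,k}$ for $1\le t\le p$, and $\nabla^ph$ is
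Lipschitz with constant $\Lambda=L+\sigma_{\max}$. Since $\|s_k\|\le\frac12$
and $1+e^{1/2}<3$, \eqref{growth} gives
\begin{equation}\label{compare}
\big\|\overline{\nabla^if}(x_{k+1})-\nabla^i\bm_k(s_k)\big\|
\le\varphi_{i,k}+\|\nabla^ih(s_k)\|
\le3\hvp_{i,k}+\Lambda\|s_k\|^{p+1-i}.
\end{equation}
Now fix $j\le q$ and let $\delta=\delta_{s_k,j}$. For $1\le i\le j$,
\begin{equation}\label{powers}
\|s_k\|^{p+1-i}\le(c\,\epsilon_j)^{a_j(p+1-i)}\le c\,\epsilon_j\,\delta^{j-i}.
\end{equation}
Indeed, if $j\le2$, then $a_j(p+1-i)\ge1$ and $\delta=1$. If $j\ge3$, then
$a_j(p+1-i)=j-(i-1)j/p\ge j-i+1$ and
$c\,\epsilon_j\le\kappa\epsilon_j\le\delta$.

Combining the perturbation bound with \eqref{compare} and \eqref{powers}, we
obtain
\[
\bphi_{f,j}^{\delta}(x_{k+1})
\le\phi_{\bm_k,j}^{\delta}(s_k)+E_j(3\hvp_k,\delta)
+2\Lambda c\,\epsilon_j\delta^j.
\]
The first term on the right is at most $\hth\,u_j(\delta)$ by \eqref{mterm}.
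The second is at most $\omega\hth\,u_j(\delta)$ by \eqref{C3} and
\eqref{mterm}. The third is at most $\frac14\theta\omega\,u_j(\delta)$, because
$\Lambda\kappa\le\theta/8$. Hence
\begin{equation}\label{key}
\bphi_{f,j}^{\delta}(x_{k+1})
\le\theta\Big(\frac{1-\omega}{1+\omega}+\frac{\omega}{4}\Big)u_j(\delta)
\le\frac{\theta}{1+\omega}\,u_j(\delta).
\end{equation}

Applied to the exact derivatives, \eqref{key} proves the first claim. Applied
to the computed ones, it shows that, if $\theta\le\varsigma$, the test in
Step~1.2 of iteration $k+1$ succeeds whenever it is reached. This iteration
then either terminates or goes to Step~5. Step~5 keeps the iterate and the
radii, so the same argument applies to every following iteration.
\end{proof}

It only remains to count the iterations.

\begin{theorem}\label{main}
Suppose that AS.1--AS.3 hold, and let
\[
\pi_j=\frac{p+1}{p-j+1}\quad(j\le2),\qquad
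\pi_j=\frac{j(p+1)}{p}\quad(j\ge3).
\]
There are positive constants $\kappa^A,\kappa^C,\kappa^S,\kappa^E$ and
$\kappa^F$, depending only on $p$, $q$, $L$, $\varphi_{\max}$ and the
parameters in Step~0, with the following property. For every
$\epsilon\in(0,1]^q$, the \ALG\ algorithm uses at most
\[
\kappa^A\,\frac{f(x_0)-\flow}{\min_{1\le j\le q}\epsilon_j^{\pi_j}}+\kappa^C
\]
evaluations of $f$ and at most
\[
\kappa^S\,\frac{f(x_0)-\flow}{\min_{1\le j\le q}\epsilon_j^{\pi_j}}
+\kappa^E|\log\emin|+\kappa^F
\]
evaluations of its derivatives of orders $1$ to $p$ before it produces an
iterate $x_\epsilon$ satisfying \eqref{opt} for some $\delta\in(0,1]^q$ with
$\delta_j=1$ for $j\le2$. If $\theta\le\varsigma$, the algorithm also
terminates at such an iterate within the same bounds.
\end{theorem}

\begin{proof}
Follow the algorithm until it either terminates or accepts a short step. Let
$S$, $U$ and $A$ be the numbers of successful, unsuccessful and
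accuracy-improving iterations completed at any moment of this period.

At most one of the $S$ accepted steps is short. Moreover,
$\tau^{p+1}\ge(c/2)^{p+1}\min_j\epsilon_j^{\pi_j}$, because $a_j\le1$ and
$\pi_j=(p+1)a_j$. Summing \eqref{decrease} and using AS.2, we find that
\[
S\le1+\kappa^S\,\frac{f(x_0)-\flow}{\min_j\epsilon_j^{\pi_j}},
\qquad\mbox{with}\qquad
\kappa^S=\frac{(p+1)!}{(\eta_1-2\omega)\sigma_{\min}}\Big(\frac2c\Big)^{p+1}.
\]
Steps~4 and~5 and Lemma~\ref{l-sigma} give
$\sigma_0\gamma_1^S\gamma_2^U\le\sigma_{\max}$, that is,
\[
U\le\frac{S\,|\log\gamma_1|+\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2}.
\]
Finally, $A$ is bounded by Lemma~\ref{l-acc}. The period is therefore finite.
It contains at most $2(S+U)$ evaluations of $f$ and $1+S+A$ evaluations of the
derivatives, which gives the stated bounds. By Lemma~\ref{l-stop} or
Lemma~\ref{l-short}, it ends at an iterate satisfying \eqref{opt}, and the
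remark after \eqref{opt} allows unit radii for $j\le2$.

If $\theta\le\varsigma$, Lemma~\ref{l-short} shows that any remaining
iterations are accuracy-improving or terminal, and so do not move the iterate.
The bound of Lemma~\ref{l-acc} covers the whole run. The algorithm thus
terminates within the same bounds.
\end{proof}

Since $\pi_j\ge1$, both bounds are $\mathcal{O}(\max_j\epsilon_j^{-\pi_j})$.
For $q\le2$, Theorem~\ref{main} gives part~1 of \cite[Theorem~4.14]{GT21}. For
$q>2$ it gives part~2, because $\pi_j\le j(p+1)/p$ for every $j$. This
inequality is strict for $j=2$, so the dependence on $\epsilon_2$ is slightly
improved.

We end with an example, not needed for the proof, which shows that the
restrictions on $\theta$ cannot simply be dropped. Take $n=p=2$, $q=1$, exact
evaluations with $\varphi_{\max}=0$, and any $\theta\ge5\varsigma$. Let
$\alpha=\varsigma\epsilon_1<\min[\frac13,2/(9\sigma_0)]$ and
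$f(y,z)=g_1(y)+g_2(\alpha z)$. Here $g_1$ and $g_2$ are fixed smooth functions
with compact support, equal to $\frac12t^2$ and $-t$ for $t\in[-1,1]$. Then $L$
and $f(x_0)-\flow$ are bounded independently of $\epsilon_1$. At
$x_k=(\alpha,z)$ with $0\le\alpha z\le1$ and $\sigma_k=\sigma_0$, the model is
\[
\bm_k(s)=\alpha s_1-\alpha s_2+\tfrac12s_1^2+\tfrac16\sigma_0\|s\|^3.
\]
Choose $d_{k,1}$ to be the maximizer of the decrement, which has the form
$(-t,t)$. The test in Step~1.2 fails for every radius, and
$\Delta\bm_k(d_{k,1})\le2\alpha t-\frac12t^2\le2\alpha^2$. The step
$s_k=(0,3\alpha)$ satisfies $\Delta\bm_k(s_k)\ge2\alpha^2$ and
$\|\nabla\bm_k(s_k)\|\le\sqrt2\,\alpha\le\hth\epsilon_1$. It therefore meets
\eqref{mterm} with unit radius and
$d^m_{k,1}=-\varsigma\nabla\bm_k(s_k)/\|\nabla\bm_k(s_k)\|$. As long as
$\alpha(z+3\alpha)\le1$, we have $\rho_k=1$ and may keep
$\sigma_{k+1}=\sigma_0$. Starting from $(\alpha,0)$, the algorithm can thus
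perform $\lfloor1/(3\alpha^2)\rfloor$ successful iterations, which is of order
$\epsilon_1^{-2}$ rather than $\epsilon_1^{-3/2}$. With $\varsigma=1$, none of
these iterates satisfies \eqref{opt}, so $\theta$ must be bounded above. With
$\varsigma=\frac1{10}$ and $\theta=\frac12$, we see that $\theta<1$ alone does
not force the algorithm to \emph{terminate} within the bounds, even though it
\emph{produces} a suitable iterate within them.

\section{Conclusions}

The complexity bound of Gould and Toint for \ALG\ follows from Taylor's theorem
and three counts. Accepted steps that are not short decrease $f$ by a fixed
amount, rejected steps increase a bounded regularization parameter, and
accuracy improvements stop at a fixed threshold. The first short accepted step
gives an approximate minimizer. The argument does not use Lipschitz continuity
of $f$ itself. We have not tried to optimize the constants. Nor have we
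revisited the sharpness of the orders, which \cite{GT21} deduces from known
results for exact evaluations.

\end{document}
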